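# How many outputs does a workload-adaptive mechanism need under local differential privacy?

Claude

*Autonomous unpublished manuscript*

## Abstract

An unbiased mechanism for linear queries under local differential privacy (LDP) is described by a strategy matrix, with a column for each user type and a row for each output. We determine how many rows are needed to come within a factor $1+\delta$ of the optimal variance. For every fixed privacy budget, over workloads with $n$ user types and rank at most $r$, the answer is $\Theta(\min\{n/\delta,\ r/\delta^2\})$, provided $r$ is at least a polynomial in $1/\delta$. The upper bounds shrink any given mechanism while keeping it exactly private and exactly unbiased, and they control its error on every dataset at once. The lower bound comes from a random workload on which every small strategy is refuted by its own dual certificate.

## 1 Introduction

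In the local model of differential privacy, each user randomizes their own record and sends the result to an analyst. Local mechanisms are noisy, so constant factors matter: ten percent more variance must be paid for with ten percent more users.

McKenna, Maity, Mazumdar and Miklau [17] minimize this variance for a given workload of linear queries by optimizing over $m\times n$ strategy matrices. The domain size $n$ comes with the workload, but the number of outputs $m$ must be chosen. It determines the length of a report, the size of the analyst's table of counts, and the dimension of the optimization problem. They set $m=4n$, which in their experiments is typically 5 to 10 percent worse than the best strategy found with up to $16n$ rows. One workload behaved differently, and they suspected that its low rank made a large strategy unnecessary.

In this paper we ask what a restriction to $m$ rows can cost, compared with strategies of unlimited size. We show that the worst relative loss is of order
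$$\min\{\,n/m,\ \sqrt{r/m}\,\},$$
where $r$ is the rank of the workload. A number of rows linear in $n$ therefore achieves any fixed accuracy, but no fixed multiple of $n$ is asymptotically optimal. Low rank does remove the dependence on $n$, at the price of slower convergence.

**Contributions.** We prove three results, which combine into the tight bound of Section 3.

- Any mechanism can be pruned to $O(n/\delta)$ of its own rows while increasing each user's second moment by a factor of at most $1+\delta$. The constant does not depend on the privacy budget (Section 4.1).
- For a workload of rank $r$, $O(r/\delta^2)$ rows suffice, whatever the domain size (Section 4.2).
- The minimum of these two bounds is tight at every privacy budget, for both average-case and worst-case variance (Section 5).

## 2 Background and Problem Setup

We fix $\epsilon>0$ and put $\tau=\tanh(\epsilon/2)$, so that $(1+\tau)/(1-\tau)=e^\epsilon$. The letters $c,C$ denote positive constants that depend only on $\epsilon$ and may change between occurrences. Unmarked norms are Euclidean norms of vectors and operator norms of matrices. We write $\operatorname{avg}$ for a uniform average.

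### 2.1 Workloads and Strategies

A workload is a matrix $W\in\mathbb R^{p\times n}$ with columns $w_u$. If $x_u$ of the $N$ users have type $u$, the analyst wants $Wx$.

**Definition 2.1 (Factorization [17]).** A nonnegative row vector is *private* if its largest entry is at most $e^\epsilon$ times its smallest. A *strategy* is a matrix $Q\in\mathbb R^{m\times n}$ whose rows are private and whose columns sum to one. A *factorization* of $W$ with $m$ rows is a strategy $Q$ together with a matrix $V$ such that $W=VQ$.

A user of type $u$ reports $o$ with probability $Q_{ou}$. The analyst adds up the corresponding columns $v_o$ of $V$, which we call *reconstruction vectors*. This mechanism is $\epsilon$-LDP and unbiased. Zero rows of $Q$ are always discarded. Define
$$S_u=\sum_o Q_{ou}\|v_o\|^2,\qquad \mathrm{Var}_u=S_u-\|w_u\|^2 .$$
The expected squared error on the dataset $x$ is $\sum_u x_u\mathrm{Var}_u$. The losses of [17] are $L_{worst}=N\max_u\mathrm{Var}_u$ and $L_{avg}=N\operatorname{avg}_u\mathrm{Var}_u$, and the objective optimized numerically there is $L=\sum_uS_u$.

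### 2.2 The Size of a Strategy

Fix either loss, $L_{worst}$ or $L_{avg}$. Let $\mathrm{OPT}_m(W)$ be its infimum over factorizations with at most $m$ rows, and let $\mathrm{OPT}(W)=\inf_m\mathrm{OPT}_m(W)$.

**Problem 2.2 (Strategy size).** Find the least $m=m^*(n,r,\delta)$ such that $\mathrm{OPT}_m(W)\le(1+\delta)\,\mathrm{OPT}(W)$ for every workload with at most $n$ columns and rank at most $r$.

Carathéodory's theorem gives $m^*\le n(r+2)$, because the column sums, the vectors $w_u$ and the numbers $S_u$ are all linear in a rescaling of the rows. For full-rank workloads this bound is quadratic in $n$.

## 3 The Number of Outputs

We state the main results here and explain them in the next two sections. Proofs are in Appendix B, and the published tools they use are listed in Appendix A. Primes mark quantities of a newly constructed factorization.

**Theorem 3.1 (Sparsification).** *Let $W$ have $n$ columns and rank $r\ge1$, and let $m\ge4r$. For every factorization of $W$ there is one with at most $m$ rows such that*
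$$\mathrm{Var}'_u\le\Big(1+C\min\Big\{\frac nm,\sqrt{\frac rm}\Big\}\Big)\mathrm{Var}_u\qquad\text{for every }u .$$

Since the guarantee holds for each type, it holds on every dataset. In particular, some strategy with $4n$ rows is always within a factor $C$ of optimal.

**Theorem 3.2 (Strategy size).** *For every $\epsilon>0$ there are $c,C,\delta_0>0$ such that, for either loss, all $0<\delta\le\delta_0$ and all $C\delta^{-4}\le r\le n$,*
$$c\min\Big\{\frac n\delta,\frac r{\delta^2}\Big\}\ \le\ m^*(n,r,\delta)\ \le\ C\min\Big\{\frac n\delta,\frac r{\delta^2}\Big\}.$$

The rank governs the answer when $\delta>r/n$, and the domain size governs it when $\delta<r/n$. The theorem also determines the necessary report length, $\log_2m^*$, up to an additive constant.

**Example 3.3 (Marginals).** The workload of 3-way marginals on $d$ binary attributes has $n=2^d$ and rank $O(d^3)$. It has a $(1+\delta)$-optimal strategy with $O(d^3/\delta^2)$ rows, whereas the rule $m=4n$ allots $2^{d+2}$.

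**Remark 3.4 (Scope).** The results concern exactly unbiased mechanisms in which all users run the same strategy without shared randomness. The constants are not optimized and do not certify the particular percentages observed in [17]. Our constructions start from a given factorization, and we do not claim that an optimal one can be found efficiently.

## 4 Sparsification Algorithms

In this section we work with second moments and assume $W\ne0$. A translation of the workload converts these bounds into bounds on variance.

### 4.1 Pruning

Rescaling a row keeps it private. We therefore delete some rows and rescale others, and the task is to restore the column sums and the identity $W=VQ$ cheaply.

**Theorem 4.1 (Pruning).** *There is an absolute constant $K_0$ with the following property. For every factorization $W=VQ$ and every $m\ge K_0n$, there is a factorization with at most $m$ rows, each a multiple of a row of $Q$, such that $S'_u\le(1+K_0n/m)S_u$ for every $u$.*

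For the objective $L$, the loss is thus $O(n/m)$ uniformly in $\epsilon$.

The proof has two steps. The first finds many rows that are cheap linear combinations of the remaining rows, where each user type measures cost in its own way.

**Lemma 4.2 (Redundant rows).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $m\ge C_0n$ and $A,R\in\mathbb R^{m\times n}$, where each column of $R$ is a probability vector. There are a set $I\subseteq[m]$ with $|I|\ge c_0m$ and coefficients $\Gamma_{oi}$, for $o\notin I$ and $i\in I$, such that for every $u$,*
$$A_{iu}=\sum_{o\notin I}\Gamma_{oi}A_{ou}\quad(i\in I),\qquad\sum_{o\notin I,\ i\in I}R_{ou}\Gamma_{oi}^2\le\frac{256\,n}m .$$

Suppose we rescale each row $i\in I$ by $1+y_i$ and cancel the resulting bias using only the reconstruction vectors outside $I$. Then each $S'_u$ is exactly a quadratic polynomial in $y$. Its linear part can be removed by a linear constraint, and the second step controls its quadratic part.

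**Lemma 4.3 (Partial coloring).** *Let $\ell\ge16n$, let $B_1,\dots,B_n$ be positive semidefinite $\ell\times\ell$ matrices of trace at most one, and let $\mathcal L\subseteq\mathbb R^\ell$ be a subspace of codimension at most $2n$. Some $y\in\mathcal L\cap[-1,1]^\ell$ has at least $\ell/4$ coordinates equal to $-1$ and satisfies $y^TB_uy\le9$ for every $u$.*

> **Algorithm 1: One round of pruning**
>
> 1. Set $d_o=(\|v_o\|^2+\min_uS_u)^{1/2}$, $A_{ou}=Q_{ou}d_o$ and $R_{ou}=Q_{ou}d_o^2/\sum_{o'}Q_{o'u}d_{o'}^2$.
> 2. Obtain $I$ and $\Gamma$ from Lemma 4.2.
> 3. For $y\in[-1,1]^I$, define an update: multiply row $i\in I$ by $1+y_i$, and for $o\notin I$ replace $v_o$ by $v_o-d_o\sum_{i\in I}\Gamma_{oi}y_iv_i/d_i$.
> 4. Choose $y$ by Lemma 4.3, applied to the normalized quadratic parts of the $S'_u$. Take $\mathcal L$ to be the subspace on which the column sums are unchanged and the linear parts vanish.
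> 5. Apply the update and delete the rows with $y_i=-1$.

### 4.2 Low-Rank Workloads

Pruning maintains $n$ column sums by rescaling alone, so in general it cannot go below $n$ rows. To go further we also change the entries within rows.

**Theorem 4.4 (Low rank).** *Let $W$ have rank $r$ and let $m\ge4r$. For every factorization of $W$ there is one with at most $m$ rows such that $S'_u\le(1+C\sqrt{r/m})S_u$ for every $u$.*

We sample outputs and let each user type choose new probabilities for them within the privacy constraint. This leaves every type a bias of relative size $O(1/\sqrt m)$, with no union bound over types. A further $4r$ outputs cancel the bias exactly, and one more restores the column sums.

## 5 Lower Bound

Put $\alpha=e^{\epsilon/2}$, $s=\sinh(\epsilon/2)$ and $h=\cosh(\epsilon/2)$. A *biased bit* equals $\alpha$ with probability $1/(1+\alpha^2)$ and $-1/\alpha$ otherwise. It has mean zero and variance one, and its two values are $s\pm h$.

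### 5.1 A Hard Workload

We use three constants that depend only on $\epsilon$, chosen in this order: a small $\eta$ with $1/\eta$ an integer, a large $C_1$, and a large $C_2$. The generic constants $c,C$ do not depend on $C_1$ or $C_2$.

Let $\Delta$ be a positive integer, and let $k\ge C_2\Delta^{3/2}$ be a multiple of $\Delta$. Let $\Psi$ be a multiset of $J=O(\Delta^2)$ vectors in $\{0,1\}^\Delta$ whose coordinates are uniform and 4-wise independent. Choose a multiple $n$ of $2J/\eta$ with
$$C_1k\sqrt\Delta\le n\le2C_1k\sqrt\Delta,\qquad\text{and put }\kappa=k/n .$$
This is possible because $k\sqrt\Delta\ge C_2\Delta^2$.

The queries are indexed by two disjoint sets $\mathcal A,\mathcal B$ of size $k$. We split $\mathcal B$ into $\Delta$ equal classes and write $j(b)$ for the class of $b$. Each type $u$ has a *selector* $\psi_u\in\{0,1\}^\Delta$, and the types form three groups:

- Group 1 has $(1-\eta)n/2$ types, with the all-zeros selector.
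- Group 2 has $(1-\eta)n/2$ types, with the all-ones selector.
- Group 3 has $\eta n$ types, whose selectors run equally often through $\Psi$.

**Definition 5.1 (Selector workload).** A *table* $\xi$ assigns a value $\xi_{ui}\in\{\alpha,-1/\alpha\}$ to each type $u$ and each $i\in\mathcal A\cup\mathcal B$. In a *random table* these are independent biased bits. From a pair $(a,b)\in\mathcal A\times\mathcal B$, type $u$ *selects* $a$ if $\psi_u(j(b))=0$, and $b$ otherwise. Let $F_{uab}=\xi_{ui}$, where $i$ is the selected index. The workload $W(\xi)$ has columns
$$w_u(\xi)=\frac{1-\kappa}{k^2}\sum_{a,b}(1+sF_{uab})\,e_{ab},\qquad e_{ab}=e_a+e_b,$$
where the $e_i$ are the standard basis vectors of $\mathbb R^{2k}$.

The two values of $1+sF_{uab}$ are $h\alpha$ and $h/\alpha$, whose ratio is $e^\epsilon$. Up to its column sums, the definition therefore exhibits a factorization with one output per pair.

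**Theorem 5.2 (Hard workload).** *For some table $\xi$, the workload $W(\xi)$ has a factorization with $\max_u\mathrm{Var}_u\le2$, while every factorization with at most $k\Delta/2$ rows has*
$$\operatorname{avg}_u\mathrm{Var}_u\ge2\Big(1+\frac\eta{32\sqrt\Delta}\Big).$$

### 5.2 Certificates

The competing factorization may use arbitrary rows and arbitrary reconstruction vectors. We bound it by duality. Let $\mathbb S=\{v\in\mathbb R^{2k}:\|v\|^2=2\}$. For vectors $\lambda_1,\dots,\lambda_n\in\mathbb R^{2k}$, define
$$G(v)=\operatorname{avg}_uf(\langle\lambda_u,v\rangle),\qquad f(z)=h(z-s)+s|z-s| .$$
The function $f$ vanishes at $s$, with slope $\alpha$ to the right and $1/\alpha$ to the left.

**Lemma 5.3 (Certificate).** *Let $\omega\ge0$. If a factorization satisfies $G(\sqrt2\,v_o/\|v_o\|)\le\omega$ whenever $v_o\ne0$, then*
$$\operatorname{avg}_u\langle\lambda_u,w_u\rangle\le(s+\alpha\omega)\sqrt{\tfrac12\operatorname{avg}_uS_u}.$$

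The next lemma lets groups 1 and 2 penalize every direction that is far from all the $e_{ab}$.

**Lemma 5.4 (Stability).** *If $\zeta$ is a vector of independent biased bits and $\|x\|^2\le2$, then*
$$\mathbb Ef(\langle\zeta,x\rangle)\le\frac\tau2(\|x\|^2-1)-c\min_i\|x-e_i\|^2 .$$

A *cell* is an element of $\mathcal A\times[\Delta]$. The cell of $v\in\mathbb S$ is $(a,j(b))$, where $e_{ab}$ is nearest to $v$ and ties are broken by a fixed rule. A factorization with $k\Delta/2$ rows occupies at most half of the cells. Group 3 lets us raise the value of the certificate using only the unoccupied cells.

**Lemma 5.5 (Certificate for fixed cells).** *Let $P$ contain at most half of the cells. There are deterministic weights $\theta_{ui}\in[0,3\alpha^2]$, depending on $P$, such that with probability at least $1/2$ over a random table $\zeta$, the vectors $\lambda_u=(\theta_{ui}\zeta_{ui})_i$ satisfy both of the following:*

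*(a) $G(v)\le C\kappa$ for every $v\in\mathbb S$ whose cell is in $P$;*

*(b) $\operatorname{avg}_u\langle\lambda_u,w_u(\zeta)\rangle\ge s\big(1+\frac\eta{16\sqrt\Delta}\big)-C\kappa$.*

The designer of the strategy chooses $P$ after seeing the table, so Lemma 5.5 cannot be applied to that table directly. We apply it to a nearby one. By concentration of measure, a random table $\xi$ is close, for every $P$ at once, to some table $\zeta$ that works for $P$. Property (a) does not mention the workload, and property (b) changes little when $W(\zeta)$ is replaced by $W(\xi)$.

## 6 Related Work

Kairouz, Oh and Viswanath [12] show that $n$ outputs suffice for utilities that are sums of sublinear functions of the rows. Workload variance is not of this form, and Theorem 5.2 shows that the conclusion fails for it, even with $n$ replaced by any fixed multiple. For general utilities obeying data processing, one can restrict to the exponentially many two-valued rows; see Nam, Park and Lee [18]. Edmonds, Nikolov and Ullman [7] and Nikolov and Tang [20] characterize the order of the optimal error for general workloads. Our question concerns factors of $1+\delta$, which those results do not resolve.

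Output size has been studied closely for particular workloads. For histograms, Park, Nam and Lee [23] obtain optimal mechanisms from block designs, and Pan [22] uses Carathéodory's theorem to show that $\binom n2+1$ outputs suffice. Finite-output mechanisms for a scalar mean are designed in [27]. General randomizers can be simulated approximately with short messages, using pseudorandom generators [9] or shared randomness [24]. We know of no earlier matching bounds on output size for arbitrary workloads.

Pruning by repeated partial coloring is the approach to spectral sparsification of Reis and Rothvoss [25]. Our walk follows the deterministic version with linear constraints of Lau, Wang and Zhou [14]. For the single objective $L$, their theorem offers another route to pruning, and the rate $n/\delta$ is familiar from A-optimal design [19], where there are no column sums to preserve. Theorem 4.1 adds control of every user type with a constant independent of $\epsilon$.

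Theorem 4.4 combines empirical approximation of zonoids, in the spirit of [3], with Kashin's representation, which was used for private mean estimation in [8, 5]. Lemma 5.4 is a variant, for biased linear forms, of the theorem of Friedgut, Kalai and Naor [10]. Linear forms are used in a similar way to single out basis vectors in [4]. The passage to a nearby table uses the blowing-up lemma of Ahlswede, Gács and Körner [1].

## 7 Conclusion

At a fixed privacy budget, $\Theta(\min\{n/\delta,r/\delta^2\})$ outputs are sufficient, and in the worst case necessary, for $(1+\delta)$-optimal variance. This supports searching over strategies of linear size and confirms that low-rank workloads admit smaller ones. The best dependence of the constants on $\epsilon$ remains open, as does the range in which $r$ is smaller than $\delta^{-4}$.

## Appendix A: Tools

**(T1) Column selection** (Kashin–Tzafriri; see [28]). Let $H$ have $M$ columns and let $1/M\le\gamma\le1/4$. Some set $I$ of at least $\gamma M$ columns satisfies $\|H_I\|\le K_1(\sqrt\gamma\|H\|+\|H\|_F/\sqrt M)$, where $K_1$ is absolute.

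**(T2) Kashin's representation** [13]. There are two orthonormal bases of $\mathbb R^r$, listed together as $g_1,\dots,g_{2r}$, such that every $b$ with $\|b\|\le1$ equals $Kr^{-1/2}\sum_jc_jg_j$ for some $c_j\in[-1,1]$. Here $K$ is absolute.

**(T3) Symmetrization and contraction** [15]. If $X,X_1,\dots,X_t$ are i.i.d. unit vectors and $\rho$ is $\Lambda$-Lipschitz, then
$$\mathbb E\sup_{\|\theta\|\le1}\big[\mathbb E\rho(\langle\theta,X\rangle)-\operatorname{avg}_i\rho(\langle\theta,X_i\rangle)\big]\le2\Lambda/\sqrt t .$$

**(T4) Limited independence** [2]. The multiset $\Psi$ of Section 5.1 exists.

**(T5) Hypercontractivity** [21, Ch. 10]. A polynomial $Y$ of degree at most two in independent biased bits satisfies $(\mathbb EY^2)^{1/2}\le C\,\mathbb E|Y|$.

**(T6) Dudley's bound** [6; 26, Ch. 8]. Suppose that a process $X_v$ on $\mathbb R^{2k}$ has increments of sub-Gaussian norm at most $\Lambda\|v-v'\|$. With probability at least $1-2e^{-k}$, its oscillation on a given ball of radius $\rho$ is $O(\Lambda\rho\sqrt k)$.

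**(T7) Blowing up** [1, 16]. Let $\mathcal G$ have probability at least $1/2$ in a product of $M$ probability spaces. A random point has Hamming distance at least $z$ from $\mathcal G$ with probability at most $2e^{-z^2/(2M)}$.

We also use Hoeffding's inequality [11].

## Appendix B: Missing Proofs

**Proof of Theorem 3.1.** Subtract $w_1$ from every $w_u$ and every $v_o$. This preserves unbiasedness and all variances, does not increase the rank, and can be undone afterwards. If the workload becomes zero, one row suffices. Otherwise, since now $w_1=0$, Jensen's inequality and privacy give
$$\|w_u\|^2=\Big\|\sum_oQ_{o1}(v_o-w_u)\Big\|^2\le\sum_oQ_{o1}\|v_o-w_u\|^2\le e^\epsilon\,\mathrm{Var}_u .$$
Hence $S'_u\le(1+\gamma)S_u$ implies $\mathrm{Var}'_u\le(1+(1+e^\epsilon)\gamma)\mathrm{Var}_u$.

Theorem 4.4 now gives the bound $C\sqrt{r/m}$. Theorem 4.1 gives the bound $Cn/m$ when $m\ge K_0n$. For smaller $m$, the second bound follows from the first because $n/m\ge1/K_0$. ∎

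**Proof of Theorem 3.2.** The upper bound follows from Theorem 3.1.

For the lower bound, let $\delta_0=\eta/64$ and $\Delta=\lfloor(\delta_0/\delta)^2\rfloor$, so that $\eta/(32\sqrt\Delta)\ge2\delta$. Let $k$ be the largest multiple of $\Delta$ not exceeding $\min\{r/2,\ n/(2C_1\sqrt\Delta)\}$. This minimum is at least a constant times $\delta r$. It therefore exceeds $2C_2\Delta^{3/2}$ when $r$ is a large enough constant times $\delta^{-4}$, and then $k$ is at least half of the minimum.

Theorem 5.2 gives a workload with at most $n$ columns and rank at most $r$. For either loss it has $\mathrm{OPT}\le2N$, while $\mathrm{OPT}_m\ge2N(1+2\delta)$ for $m\le k\Delta/2$. Thus $m^*>k\Delta/2$, which is of order $\min\{r/\delta^2,n/\delta\}$. ∎

**Proof of Theorem 4.1.** Consider one round of Algorithm 1 on a factorization with $M>m$ rows. All entries of $Q$ are positive and $W\neq0$, so every $S_u$ and every $d_o$ is positive. For $K_0$ large, Lemma 4.2 applies and gives $|I|\ge c_0M\ge16n$.

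The update changes $\sum_oQ_{ou}v_o$ by
$$\sum_{i\in I}\Big(A_{iu}-\sum_{o\notin I}\Gamma_{oi}A_{ou}\Big)\frac{y_iv_i}{d_i}=0,$$
so it preserves $W=VQ$. The new second moments are
$$S'_u=\sum_{i\in I}(1+y_i)Q_{iu}\|v_i\|^2+\sum_{o\notin I}Q_{ou}\Big\|v_o-d_o\sum_{i\in I}\Gamma_{oi}\frac{y_iv_i}{d_i}\Big\|^2 .$$
This has the form $S_u+\langle l_u,y\rangle+y^TB_uy$ with $B_u$ positive semidefinite. Since $\|v_i\|\le d_i$ and $\sum_oQ_{ou}d_o^2\le2S_u$,
$$\operatorname{tr}B_u\le\sum_{o\notin I,\ i\in I}Q_{ou}d_o^2\Gamma_{oi}^2\le512\,S_u\,n/M .$$

Divide each $B_u$ by this bound, and apply Lemma 4.3 with the $2n$ constraints $\langle l_u,y\rangle=0$ and $\sum_iy_iQ_{iu}=0$. The result is a factorization with at most $(1-c_0/4)M$ rows and $S'_u\le(1+4608\,n/M)S_u$.

Repeat until at most $m$ rows remain. The successive values of $M$ decrease geometrically and exceed $m$, so their reciprocals sum to at most $4/(c_0m)$. The total factor is $\exp(O(n/m))$, which is at most $1+K_0n/m$ for $K_0$ large. ∎

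**Proof of Lemma 4.2.** Let $\mathcal K$ be the compact convex set of pairs $(\theta,T)\in[0,1]^m\times\mathbb R^{m\times m}$ with
$$\sum_i\theta_i\ge m/2,\qquad A^TT=A^T\operatorname{Diag}(\theta),\qquad\|T\|\le2,\qquad\|T\|_F^2\le4n .$$

Given a distribution $\nu$ on types, put $\mu_o=1/m+\sum_u\nu_uR_{ou}$ and $D=\operatorname{Diag}(\mu)$. Let $\theta$ indicate the indices with $\mu_i\le4/m$. There are at least $m/2$ of them, since $\sum_o\mu_o=2$. Let $\Pi$ be the orthogonal projection onto the column space of $D^{-1/2}A$, and set
$$T=D^{-1/2}\,\Pi\,D^{1/2}\operatorname{Diag}(\theta).$$
Then $A^TT=A^T\operatorname{Diag}(\theta)$. We also have $\operatorname{rank}\Pi\le n$, $\|D^{-1/2}\|\le\sqrt m$ and $\|D^{1/2}\operatorname{Diag}(\theta)\|\le2/\sqrt m$. Hence $(\theta,T)\in\mathcal K$, and
$$\sum_u\nu_u\sum_{o,i}R_{ou}T_{oi}^2\le\|D^{1/2}T\|_F^2\le4n/m .$$
The left side is linear in $\nu$ and convex in $T$. By the minimax theorem, a single $(\theta,T)\in\mathcal K$ has $\sum_{o,i}R_{ou}T_{oi}^2\le4n/m$ for all $u$.

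At least $m/3$ indices have $\theta_i\ge1/4$. Let $H$ have the columns $T_{\cdot i}/\theta_i$ for these indices. Then $\|H\|\le8$, $\|H\|_F^2\le64n$, and $\sum_{o,i}R_{ou}H_{oi}^2\le64n/m$ for all $u$. Apply (T1) with a small absolute $\gamma$. For $C_0$ large, this gives a set $I$ of at least $c_0m$ columns with $\|H_I\|\le1/2$.

Split $H_I$ into $H_0$, its rows in $I$, and $H_1$, its rows outside $I$. Split the rows of $A$ into $A_0$ and $A_1$ in the same way. Then $A_0^T=A_0^TH_0+A_1^TH_1$, so
$$A_0^T=A_1^T\Gamma,\qquad\text{where }\Gamma=H_1(\mathrm{Id}-H_0)^{-1}.$$
The inverse has norm at most 2, so each row of $\Gamma$ is at most twice as long as the corresponding row of $H_1$. This gives the bound $256n/m$. ∎

**Proof of Lemma 4.3.** Put $\beta=1+\ln n$ and $\Phi(y)=\beta^{-1}\ln\sum_u\exp(\beta y^TB_uy)$. Start at $y=0$, where $\Phi\le1$, and repeat the following step while more than $\ell/2$ coordinates lie in $(-1,1)$.

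Consider the vectors in $\mathcal L$ that are supported on those coordinates and orthogonal to $y,B_1y,\dots,B_ny$. They form a space of dimension at least $\ell/2-3n-1\ge\ell/4$. Let $\nu$ be the distribution with $\nu_u\propto\exp(\beta y^TB_uy)$. Since $\sum_u\nu_uB_u$ has trace at most one, the space contains a unit vector $g$ with $\sum_u\nu_ug^TB_ug\le4/\ell$. Move to $y+tg$, where $t\le\beta^{-1/2}$ is as large as the cube permits.

The step increases $\|y\|^2$ by $t^2$, and it increases $y^TB_uy$ by $t^2g^TB_ug\le1/\beta$. As $e^z\le1+2z$ on $[0,1]$, it increases $\Phi$ by at most $8t^2/\ell$. The values $t^2$ sum to at most $\ell$, so $\max_uy^TB_uy\le\Phi(y)\le9$ throughout.

Each step has full length or fixes a new coordinate, so the walk stops. At that point at least $\ell/2$ coordinates are $\pm1$, and we return $y$ or $-y$. ∎

**Proof of Theorem 4.4.** Project the $v_o$ onto the column space of $W$, which does not increase any $S_u$, and identify this space with $\mathbb R^r$. Let $z_o=\min_uQ_{ou}$, and rescale $W$ and $V$ so that $\sum_oz_o\|v_o\|^2=1$. Then $S_u\ge1$ for all $u$.

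*Correction rows.* Suppose we are given vectors $b_u$ with $\|b_u\|\le\beta$, and a number $\sigma>0$. By (T2), write $b_u=K\beta r^{-1/2}\sum_jc_{ju}g_j$. Form $4r$ rows $(j,\pm)$ with
$$\text{entries }\ \frac\sigma{4r}(1\pm\tau c_{ju})\qquad\text{and reconstruction vectors }\ \pm\frac{2K\beta\sqrt r}{\tau\sigma}\,g_j .$$
These rows are private. In column $u$ they have total mass $\sigma$, and they contribute exactly $b_u$ to the mean.

*Small $m$.* The matrix $\Sigma=\sum_oz_ov_ov_o^T$ has trace one. By Jensen's inequality, $\langle w_u,\theta\rangle^2\le e^\epsilon\theta^T\Sigma\theta$ for all $\theta$, so $w_u=\Sigma^{1/2}b_u$ for some $\|b_u\|\le e^{\epsilon/2}$. Take the correction rows for these $b_u$ with $\sigma=1$, and multiply their reconstruction vectors by $\Sigma^{1/2}$. This is a factorization with $4r$ rows. Since $\sum_jg_j^T\Sigma g_j=2$, it has $S'_u=4K^2e^\epsilon/\tau^2$. This proves the theorem whenever $m/r$ is bounded by a constant.

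*Large $m$.* Let $\phi_o=(v_o,1,\|v_o\|^2)\in\mathbb R^{r+2}$ and $Z=\sum_oz_o\|\phi_o\|$. Since $\|\phi_o\|\le1+\|v_o\|^2$, we have $Z\le2$. Draw $t=m-4r-1$ independent outputs $o_i$ with probabilities $z_o\|\phi_o\|/Z$, and set $z'_i=Z/(t\|\phi_{o_i}\|)$. Consider the convex sets
$$\mathcal Z=\Big\{\sum_oq_o\phi_o:z_o\le q_o\le e^\epsilon z_o\Big\},\qquad\mathcal Z'=\Big\{\sum_iq_i\phi_{o_i}:z'_i\le q_i\le e^\epsilon z'_i\Big\}.$$
Their support functions at $\theta$ are the expectation and the empirical mean of $Z\rho(\langle\theta,\phi_o/\|\phi_o\|\rangle)$, where $\rho(a)=\max\{a,e^\epsilon a\}$. By (T3), for some sample the first exceeds the second by at most $\beta=4e^\epsilon/\sqrt t$ on the whole unit ball. Every point of $\mathcal Z$ is then within distance $\beta$ of $\mathcal Z'$.

The point $(w_u,1,S_u)$ lies in $\mathcal Z$. So there are $q_{iu}\in[z'_i,e^\epsilon z'_i]$ such that $b_u=w_u-\sum_iq_{iu}v_{o_i}$ satisfies
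$$\|b_u\|\le\beta,\qquad\Big|\sum_iq_{iu}-1\Big|\le\beta,\qquad\sum_iq_{iu}\|v_{o_i}\|^2\le S_u+\beta .$$
Let $\sigma=\beta\sqrt r/\tau$, which is at most $1/4$ once $m\ge Cr$. The new factorization consists of:

- the $t$ rows $(1-2\sigma)q_{iu}$, with reconstruction vectors $v_{o_i}/(1-2\sigma)$;
- the correction rows for the $b_u$, with mass $\sigma$;
- one row that completes each column sum to one, with reconstruction vector zero.

The entries of the last row lie in $[\sigma-\beta,\sigma+\beta]$, so it is private because $\beta\le\tau\sigma$. The mean for type $u$ is $w_u$, and
$$S'_u\le\frac{S_u+\beta}{1-2\sigma}+4K^2\sigma\le\big(1+C\sqrt{r/m}\big)S_u.\qquad∎$$

The parameters of Section 5 satisfy $n\le2C_1k^{4/3}$ and $k\ge C_2$. By taking $C_2$ large, we may assume in the remaining proofs that $k$ is large and that
$$\sqrt{\ln k/n}\le\kappa,\qquad\kappa^2k\ge k^{1/4},\qquad n\le k^2.\tag{1}$$

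**Proof of Theorem 5.2.** Draw a random table $\xi$.

*A large strategy.* The average $\bar F_u=\operatorname{avg}_{a,b}F_{uab}$ is a linear combination of the $2k$ bits $\xi_{ui}$ with coefficients in $[0,1/k]$. By Hoeffding's inequality and (1), with probability at least $3/4$ we have $|\bar F_u|\le\kappa/h$ for every $u$.

Take the private rows $(1-\kappa)(1+sF_{uab})/k^2$ with reconstruction vectors $e_{ab}$. Complete the column sums with one row whose reconstruction vector is zero. Its entries $\kappa-(1-\kappa)s\bar F_u$ lie in $[(1-\tau)\kappa,(1+\tau)\kappa]$, so it is private as well. This factorization of $W(\xi)$ has $\mathrm{Var}_u\le S_u\le2$.

*Choosing the table.* For each set $P$ of at most half of the cells, let $\mathcal G_P$ be the set of tables satisfying (a) and (b) of Lemma 5.5. Apply (T7) with $M=2kn$ and $z=M\sqrt{2\Delta/n}$. The probability that $\xi$ is at distance at least $z$ from some $\mathcal G_P$ is at most $2^{k\Delta}\cdot2e^{-2k\Delta}<1/4$. We can therefore fix a table $\xi$ that admits the large strategy and is within distance $z$ of every $\mathcal G_P$.

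*Small strategies.* Take any factorization of $W(\xi)$ with at most $k\Delta/2$ rows. Let $P$ be the set of cells of the vectors $\sqrt2\,v_o/\|v_o\|$ with $v_o\ne0$. Choose $\zeta\in\mathcal G_P$ within distance $z$ of $\xi$, and let $\lambda_u$ be the vectors that Lemma 5.5 associates with $P$ and $\zeta$.

Changing one table entry changes at most $k$ of the numbers $F_{uab}$. It thus changes a single column of the workload, by at most $C/k$ in $\ell_1$ norm. The entries of $\lambda_u$ are bounded by $C$, so (b) gives
$$\operatorname{avg}_u\langle\lambda_u,w_u(\xi)\rangle\ge s\Big(1+\frac\eta{16\sqrt\Delta}\Big)-C\kappa-C\sqrt{\Delta/n}.$$
By (a) and Lemma 5.3, the left side is at most $(s+C\kappa)\sqrt{\operatorname{avg}_uS_u/2}$.

Now $\kappa\le1/(C_1\sqrt\Delta)$ and $\Delta/n\le1/(C_1C_2\Delta)$. For large $C_1$ and $C_2$ we get $\sqrt{\operatorname{avg}_uS_u/2}\ge1+\eta/(32\sqrt\Delta)$, and hence
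$$\operatorname{avg}_uS_u\ge2+\frac{\eta}{8\sqrt\Delta}.$$
Each entry of $w_u(\xi)$ lies in $[0,h\alpha/k]$, so $\|w_u\|^2\le C/k\le\eta/(16\sqrt\Delta)$. Subtracting this proves the theorem. ∎

**Proof of Lemma 5.3.** Let row $o$ have minimum $z_o$ and average $\bar q_o\ge z_o$. Since $z_o\le Q_{ou}\le\alpha^2z_o$, we have $Q_{ou}(y-s)\le\alpha z_of(y)$ for every real $y$. For $v=\sqrt2\,v_o/\|v_o\|$ this gives
$$\operatorname{avg}_uQ_{ou}\langle\lambda_u,v\rangle\le s\bar q_o+\alpha z_oG(v)\le(s+\alpha\omega)\bar q_o .$$
Multiply by $\|v_o\|/\sqrt2$ and sum over $o$. The left side becomes $\operatorname{avg}_u\langle\lambda_u,w_u\rangle$. Since $\sum_o\bar q_o=1$, Cauchy–Schwarz gives $\sum_o\bar q_o\|v_o\|\le(\operatorname{avg}_uS_u)^{1/2}$. ∎

**Proof of Lemma 5.4.** Put $Z=\langle\zeta,x\rangle$, $R=|Z-s|-h$ and
$$Y=R(R+2h)=Z^2-2sZ-1 .$$
We have $\mathbb Ef(Z)=s\,\mathbb ER$ and $\mathbb EY=\|x\|^2-1$. Therefore
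$$\mathbb Ef(Z)=\frac\tau2\big(\|x\|^2-1-\mathbb ER^2\big).$$
By (T5) and Cauchy–Schwarz, $\mathbb EY^2\le C\,\mathbb ER^2\cdot\mathbb E(R+2h)^2\le C\,\mathbb ER^2$. It remains to show that $\min_i\|x-e_i\|^2\le C\,\mathbb EY^2$.

A biased bit satisfies $\zeta_i^2=1+2s\zeta_i$, so
$$Y=(\|x\|^2-1)+2s\sum_ix_i(x_i-1)\zeta_i+2\sum_{i<j}x_ix_j\zeta_i\zeta_j .$$
The terms are orthogonal. Let $\bar x$ be a nearest $0/1$ vector to $x$. Then $|x_i(x_i-1)|\ge|x_i-\bar x_i|/2$, and so
$$\mathbb EY^2\ge(\|x\|^2-1)^2+s^2\|x-\bar x\|^2 .$$
If $\mathbb EY^2$ is below a small constant, the integer $\|\bar x\|^2$ must equal one. In that case $\bar x$ is a basis vector and the claim follows. Otherwise the claim holds because $\|x-e_i\|\le1+\sqrt2$. ∎

**Proof of Lemma 5.5.**

*Step 1: the weights.* Let $\psi$ be uniform on $\Psi$. We claim that for each $a\in\mathcal A$ there is a function $\phi_a:\Psi\to[-1,1]$ with
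$$\mathbb E\big[\phi_a(\psi)(1-\psi(j))\big]=\frac{\mathbf 1\{(a,j)\notin P\}}{4\sqrt\Delta}\qquad\text{for all }j\in[\Delta].$$
The attainable left sides form a compact convex subset of $\mathbb R^\Delta$. Its support function at $x$ is $\mathbb E|Y|$, where $Y=\sum_jx_j(1-\psi(j))$. By 4-wise independence, $\mathbb EY^2\ge\|x\|^2/4$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. Hölder's inequality then gives $\mathbb E|Y|\ge(\mathbb EY^2/3)^{1/2}\ge\|x\|/4$. The set thus contains the ball of radius $1/4$, which proves the claim.

Assume $\eta\le1/(6\alpha^2)$ and define the weights as follows.

| Group of $u$ | $\theta_{ua}$ for $a\in\mathcal A$ | $\theta_{ub}$ for $b\in\mathcal B$ |
|---|---|---|
| 1 | $(1-\frac32\eta)/(1-\eta)$ | $0$ |
| 2 | $0$ | $(1-3\alpha^2\eta)/(1-\eta)$ |
| 3 | $(3+\phi_a(\psi_u))/2$ | $3\alpha^2\psi_u(j(b))$ |

For every pair $(a,b)$, summing over the three groups gives
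$$\begin{aligned}\operatorname{avg}_u\theta_{ua}\mathbf 1\{u\text{ selects }a\}&=\frac12+\frac{\eta}{8\sqrt\Delta}\mathbf 1\{(a,j(b))\notin P\},\\ \operatorname{avg}_u\theta_{ub}\mathbf 1\{u\text{ selects }b\}&=\frac12 .\end{aligned}\tag{2}$$
Below, $F_{uab}$ is computed from $\zeta$. If $u$ selects $i$ from $(a,b)$, independence gives, for every $v$,
$$\mathbb E\big[(1+sF_{uab})\langle\lambda_u,v\rangle\big]=s\,\theta_{ui}\langle v,e_i\rangle.\tag{3}$$

*Step 2: property (b).* At least half of the pairs have their cell outside $P$. By (2) and (3),
$$\mathbb E\operatorname{avg}_u\langle\lambda_u,w_u(\zeta)\rangle\ge(1-\kappa)\,s\Big(1+\frac\eta{16\sqrt\Delta}\Big).$$
The average has $n$ independent bounded terms. By Chebyshev's inequality and (1), it is within $C/\sqrt n\le C\kappa$ of its mean with probability at least $3/4$.

*Step 3: the mean of $G$.* Let $v\in\mathbb S$ have its cell in $P$, let $e_{ab}$ be its nearest pair vector, and put $t=\|v-e_{ab}\|$. We show that
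$$\mathbb EG(v)\le-ct^2.\tag{4}$$
Until we fix $\eta$ at the end of this step, all constants are independent of $\eta$.

Write $D=\langle\lambda_u,e_{ab}\rangle$ and $F=F_{uab}$. We first check that $D-s$ has the sign of $F$ and that $|D-s|\ge1/(2\alpha)$.

- If $u$ is in group 3 and selects $b$, then $D\ge3\alpha^3-2/\alpha\ge\alpha$ when $F>0$, and $D\le2\alpha-3\alpha=-\alpha$ when $F<0$.
- In every other case $D=\theta F$ with $\theta\ge1/2$, and we use $\alpha/2-s=1/(2\alpha)$.

On the side of $s$ that contains $D$, the slope of $f$ is therefore $(1+sF)/h$. On the other side, $f(z)$ exceeds this linear piece by $2s|z-s|\le2s|z-D|$, and there $|z-D|\ge1/(2\alpha)$. So for all real $z$,
$$f(z)\le\frac{1+sF}h(z-s)+C(z-D)^4 .$$

Substitute $z=\langle\lambda_u,v\rangle$. The coordinates of $\lambda_u$ are independent, centered and bounded, so $\mathbb E(z-D)^4\le Ct^4$. Take expectations and average over $u$, using (2), (3) and $(a,j(b))\in P$:
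$$\mathbb EG(v)\le\tau\Big(\tfrac12\langle v,e_{ab}\rangle-1\Big)+Ct^4=-\frac\tau4t^2+Ct^4 .$$
This proves (4) when $t$ is at most a constant $t_0$.

For $t\ge t_0$, split $v$ into its parts $v_{\mathcal A}$ and $v_{\mathcal B}$. The nonzero weights in groups 1 and 2 are $1-O(\eta)$, group 3 has mass $\eta$, and $f$ is Lipschitz. For a vector $\chi$ of $k$ independent biased bits, it follows that
$$\mathbb EG(v)\le\tfrac12\mathbb Ef(\langle\chi,v_{\mathcal A}\rangle)+\tfrac12\mathbb Ef(\langle\chi,v_{\mathcal B}\rangle)+C\eta\le-ct^2+C\eta .$$
The last inequality uses Lemma 5.4 and $\|v_{\mathcal A}\|^2+\|v_{\mathcal B}\|^2=2$. Fixing $\eta$ so that $C\eta\le ct_0^2/2$ completes the proof of (4).

*Step 4: property (a).* Let $X_v=G(v)-\mathbb EG(v)$. We have
$$|f(\langle\lambda_u,v\rangle)-f(\langle\lambda_u,v'\rangle)|\le\alpha|\langle\lambda_u,v-v'\rangle|,$$
and the right side has sub-Gaussian norm at most $C\|v-v'\|$. The $\lambda_u$ are independent, so $X_v-X_{v'}$ has sub-Gaussian norm at most $C\|v-v'\|/\sqrt n$.

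Apply (T6) to the balls centered at the $k^2$ points $e_{ab}$ with radii $2^l\sqrt\kappa\le8$, for $l\ge0$. There are $O(k^2\log n)$ such balls. At their centers, Hoeffding's inequality and a union bound give $|X_{e_{ab}}|\le C\sqrt{\ln k/n}\le C\kappa$. By (1), all these bounds hold together with probability at least $3/4$. In that event $X_v\le C\sqrt\kappa\,t+C\kappa$ for every $v\in\mathbb S$, where $t$ is the distance from $v$ to its nearest pair vector.

Combining this with (4), every $v$ whose cell is in $P$ satisfies
$$G(v)\le-ct^2+C\sqrt\kappa\,t+C\kappa\le C\kappa .$$
Properties (a) and (b) each hold with probability at least $3/4$, so both hold with probability at least $1/2$. ∎
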